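# Optimal-Size Unbiased Subsampling for Robust Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, how many observations a subsample must keep in order to replace a massive source in robust transfer learning with linear predictors. For any $n_S$ points in $\mathbb R^d$, we construct random weights on at most $r$ points that are exactly unbiased and reproduce the means of prescribed kernel features. Every realization preserves the risk with relative error $O(\sqrt{d\log(2n_S/r)/r})$. The same subsample works for all parameters and all losses that are concave in the squared residual, including the Huber and Tukey losses. It also works for all target samples and for Wasserstein balls of every radius and every finite order at least two. A matching lower bound holds for the Huber loss alone. For a single power loss $|t|^p$ with $0<p\le2$, the logarithm disappears, and $O(d/\varepsilon^2)$ points give error $\varepsilon$. This was previously known for $p=1$ and $p=2$. It implies that every $d$-dimensional subspace of $L_p$, $0<p\le2$, embeds almost isometrically into $\ell_p^{O(d)}$. The proofs combine linear programming duality with a Poisson representation of mixtures of losses. These are existence results, and we do not obtain a polynomial-time construction.

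**Keywords:** Coresets, Distributionally robust optimization, Optimal subsampling, Subspace embeddings, Transfer learning

## 1. Introduction

Transfer learning often pairs a small target sample with a source dataset too large to process repeatedly. Wang and Wong (2026) identify three requirements for a subsample of such a source. It should represent the source without bias, support optimization over a Wasserstein uncertainty set, and be aligned with the target in maximum mean discrepancy (MMD). They use independent draws with inverse probability weighting (IPW), and obtain an error term of order $r^{-1/2}$ for one smooth loss on a compact parameter set. This leaves open how small a subsample meeting all three requirements can be, and whether it must change with the loss, the target, or the robustness radius.

The literature on optimal subsampling mainly studies how to choose probabilities for independent draws (Ma et al., 2015; Wang et al., 2018). For uniform relative error, such schemes need order $d\log d$ draws just to see each of $d$ orthogonal directions. Bounds for general robust losses contain further logarithmic factors (Musco et al., 2022; Jambulapati et al., 2024). Coresets for Wasserstein distributionally robust optimization (DRO) were constructed by Huang et al. (2022) for a given radius, a Lipschitz loss, and a bounded parameter region. Dimension-free bounds for regularized classification grow as the regularization weakens (Alishahi et al., 2026).

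For the losses $|t|^p$, the same question has long been studied as the problem of embedding subspaces of $L_p$ into $\ell_p^r$ (Schechtman, 1987; Bourgain et al., 1989). Batson et al. (2012) obtained the optimal size $O(d/\varepsilon^2)$ for $p=2$. Reis and Rothvoss (2026) recently obtained it for $p=1$, using volumes of Minkowski differences of zonotopes to remove the logarithm in Talagrand (1990). For the remaining $p\in(0,2)$, the best bounds known to us at fixed accuracy are of order $d\log d\,(\log\log d)^2$ (Talagrand, 1995; Zvavitch, 2000).

We treat all these losses with one argument. By linear programming duality, a fixed fraction of the observations can be deleted unless differences of mixtures of losses can imitate random signs. A mixture may involve arbitrarily many parameters, so its complexity cannot be bounded by counting them. We show that Poisson and Gaussian superposition merge these parameters into a single random one. The mixtures are then no more complex than slabs in $\mathbb R^d$, with no logarithmic loss.

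The resulting design is unbiased, preserves random-feature MMD exactly, and has optimal size. It covers a class of losses that is closed under Wasserstein robustification, so one subsample serves every radius and target. For a single power loss, it gives linear size throughout $0<p\le2$.

Section 2 formulates the problem and Section 3 describes the construction. Section 4 states the results, Section 5 specializes them to common losses, and Section 6 concludes. The appendix contains the proofs.

## 2. Unbiased Subsampling for Robust Transfer

### 2.1 Source Risks and Balanced Designs

Encode the source observations as arbitrary vectors $a_1,\dots,a_{n_S}\in\mathbb R^d$. In regression, $a_i=(x_i,y_i)$ and $\theta=(-\beta,1)$, so $\langle\theta,a_i\rangle$ is the residual. In classification, $a_i=y_ix_i$ with $y_i=\pm1$. For $w$ in the probability simplex $\Delta_{n_S}$, write
$$P_S(w)=\sum_i w_i\delta_{a_i},\qquad R_w(\theta)=\sum_iw_i\,\ell(\langle\theta,a_i\rangle).$$
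The full source carries weights $\pi\in\Delta_{n_S}$, which may be uniform or chosen to align it with a target. Each observation also has a feature vector $\varphi_i\in\mathbb R^D$.

An **$r$-point balanced design** is a random vector $w\in\Delta_{n_S}$ such that
$$\mathbb E w=\pi,\qquad |\operatorname{supp}w|\le r,\qquad \sum_iw_i\varphi_i=\sum_i\pi_i\varphi_i,\tag{2.1}$$
where the last two conditions hold in every realization. The first condition makes every weighted average unbiased, which is the property that IPW supplies. We do not require the nonzero weights to be fixed in advance by inclusion probabilities.

### 2.2 Robustness and Alignment

Given an empirical target distribution $\hat P_T$ and $\alpha\in[0,1]$, define the robust fusion risk
$$R^{\rm DRO}_w(\theta)=\sup\Big\{\mathbb E_{a\sim Q}\,\ell(\langle\theta,a\rangle):\ W_c\big(Q,\ \alpha P_S(w)+(1-\alpha)\hat P_T\big)\le\rho\Big\},\tag{2.2}$$
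where $W_c$ is the optimal transport cost. At $\rho=0$ this has the form of the fusion objective of Wang and Wong (2026). At $\alpha=0$ it is their empirical robust target risk.

If the $\varphi_i$ are random Fourier features, the approximate MMD depends on the source only through their weighted mean. By (2.1), $P_S(w)$ and $P_S(\pi)$ then have exactly the same alignment with every target.

## 3. Linear Programming for Subsample Selection

For a positive semidefinite matrix $M$, put $f_M(a)=\min\{a^\top Ma,1\}$. Given current weights $w$ and an index set $I$, we seek $s\in[-1,1]^I$ satisfying
$$\sum_{i\in I}s_iw_i=0,\qquad \sum_{i\in I}s_iw_i\varphi_i=0,\tag{3.1}$$
$$\Big|\sum_{i\in I}s_iw_if_M(a_i)\Big|\le\eta\sum_{i\in I}(w_i+\pi_i)f_M(a_i)\quad\text{for all }M\succeq0.\tag{3.2}$$
The tolerance $\eta$ is specified in Appendix A.2. By maximizing a suitable signed sum of the coordinates, we show that a solution exists with many entries equal to $\pm1$.

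**Algorithm 1: Unbiased support reduction**

Start from $w=\pi$. While $k=|\operatorname{supp}w|$ exceeds $r$, repeat the following steps.

1. Put $m=\lfloor k/4\rfloor$. Divide the indices of the $2m$ smallest positive weights into sets $I_1,I_2$ of size $m$.
2. On each set, choose a solution of (3.1)–(3.2) with at least $m/4$ entries equal to $\pm1$.
3. Negate either solution if needed, so that $I_1$ has at least $m/8$ entries equal to $-1$ and $I_2$ has at least $m/8$ entries equal to $+1$. Put $s_i=0$ elsewhere.
4. Draw one fair sign $\xi$ and replace each $w_i$ by $w_i(1+\xi s_i)$.

Either value of $\xi$ deletes at least $m/8$ observations, and the weights form a martingale.

**Remark 1** Martingale updates under balancing equations are the basis of the cube method (Deville and Tillé, 2004). Sparsification by repeated partial coloring follows Reis and Rothvoss (2020), and the use of a random linear objective follows Eldan and Singh (2018). Our stable and Poisson representations draw on Schoenberg (1938), Bretagnolle et al. (1966), and the Mecke formula (Last and Penrose, 2017). Related representations are used for sketching by Pettie and Wang (2025). The new ingredients are the complexity bounds for mixtures in Lemmas A.2 and A.3, and their use in Lemma A.4.

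## 4. Theoretical Properties

Throughout, $C$ denotes a universal constant whose value may change between occurrences. We use the following conditions.

**(A1)** The source weights satisfy $\pi_i\ge1/N$ for all $i$.

**(A2)** The loss is $\ell(t)=F(t^2)$ for a concave function $F:[0,\infty)\to[0,\infty)$.

**(A3)** The transport cost is $c(a,a')=\|a-a'\|^q$ for some norm and some $q\in[2,\infty)$. Displacements may be restricted to a subspace, such as the covariate coordinates.

Condition (A1) holds with $N=n_S$ for uniform weights, and with $N=O(n_S)$ on the constrained simplex of Wang and Wong (2026). For an even, nonnegative, differentiable loss, (A2) says that $\ell'(t)/t$ is nonincreasing on $(0,\infty)$. The loss need not be convex or bounded. Nothing is assumed about the data.

**Theorem 4.1** *There is a universal constant $C$ with the following property. Suppose (A1) holds, $C(D+1)\le r\le n_S$, and*
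$$\varepsilon:=C\sqrt{\frac{d\log(2N/r)}{r}}\le1.$$
*Then there is an $r$-point balanced design, every realization of which satisfies*
$$\Big|\sum_i(w_i-\pi_i)F(a_i^\top Ma_i)\Big|\le\varepsilon\sum_i\pi_iF(a_i^\top Ma_i)\tag{4.1}$$
*for all $M\succeq0$ and all concave $F:[0,\infty)\to[0,\infty)$.*

Taking $M=\theta\theta^\top$ covers every parameter and every loss in (A2). General $M$ also covers robust losses of the distance to a subspace. For uniform $\pi$ and $n_S\ge d/\varepsilon^2$, accuracy $\varepsilon$ is attained with
$$r=O\Big(\frac d{\varepsilon^2}\log\frac{2n_S\varepsilon^2}{d}+D\Big).\tag{4.2}$$

**Theorem 4.2** *Every realization of the design in Theorem 4.1 satisfies*
$$(1-\varepsilon)R_\pi^{\rm DRO}(\theta)\le R_w^{\rm DRO}(\theta)\le(1+\varepsilon)R_\pi^{\rm DRO}(\theta)$$
*simultaneously for all $\theta$, all losses and costs satisfying (A2)–(A3), all finitely supported $\hat P_T$, all $\alpha\in[0,1]$, and all $\rho\ge0$.*

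The target, loss, and radius may therefore be chosen after the subsample is drawn. For $\varepsilon<1$, a minimizer of $R_w^{\rm DRO}$ over any parameter set is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the full-data optimum.

**Theorem 4.3** *There is a universal constant $C$ with the following property. Let $0<p\le2$, $\pi\in\Delta_{n_S}$, $r\ge C(D+1)$, and $\varepsilon:=C\sqrt{d/r}\le1$. Then there is an $r$-point balanced design, every realization of which satisfies, for all $\theta$,*
$$\Big|\sum_i(w_i-\pi_i)|\langle\theta,a_i\rangle|^p\Big|\le\varepsilon\sum_i\pi_i|\langle\theta,a_i\rangle|^p,\tag{4.3}$$
$$\Big|\sum_i(w_i-\pi_i)\mathbf 1\{|\langle\theta,a_i\rangle|\le1\}\Big|\le\varepsilon.\tag{4.4}$$
*Consequently, for every $\delta\in(0,1)$, each $d$-dimensional subspace $X$ of real $L_p$ admits a linear map $T:X\to\ell_p^r$ with $r=O(d/\delta^2)$ and*
$$(1-\delta)\|f\|_p^p\le\|Tf\|_p^p\le(1+\delta)\|f\|_p^p\qquad(f\in X).$$

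The constants do not depend on $p$. The cases $p=2$ and $p=1$ recover the orders obtained by Batson et al. (2012) and Reis and Rothvoss (2026), by a different proof.

**Theorem 4.4** *Let $d^{-1/2}\le\varepsilon\le1/10$, let $n_S\ge d/\varepsilon^2$, and let $\pi$ be uniform. Let $\ell$ be even and nonnegative, with $\ell(0)=0$ and $\ell(1)=1$. Call $w$ accurate if $|R_w(\theta)-R_\pi(\theta)|\le\varepsilon R_\pi(\theta)$ for all $\theta$.*

*(i) For some source dataset, every accurate $w$ has at least $d/(1600\varepsilon^2)$ nonzero entries.*

*(ii) Suppose also that $\ell(t)\le A\min\{t^2,|t|\}$. For some source dataset, every accurate $w$ has at least*
$$c_A\frac d{\varepsilon^2}\log\frac{2n_S\varepsilon^2}{d}$$
*nonzero entries, where $c_A>0$ depends only on $A$.*

In this range, Theorems 4.1 and 4.3 are sharp, including the argument of the logarithm. The lower bound allows biased weights tailored to one loss at radius zero. Requiring unbiasedness and uniformity over losses, targets, and radii thus changes the worst-case size by only a constant factor for the losses in (ii).

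## 5. Examples

**Robust regression.** After normalization, the Huber, pseudo-Huber, log-cosh, Cauchy, Welsch, and Tukey biweight losses satisfy both (A2) and the condition in Theorem 4.4(ii). Table 1 summarizes the conclusions.

*Table 1: Worst-case subsample size in the range of Theorem 4.4, with $D=0$.*

| Loss | Optimal order of $r$ |
|---|---|
| One power loss, $0<p\le2$ | $d/\varepsilon^2$ |
| Any one of the six losses above | $(d/\varepsilon^2)\log(2n_S\varepsilon^2/d)$ |
| All losses in (A2), all targets, and all radii at once | $(d/\varepsilon^2)\log(2n_S\varepsilon^2/d)$ |

**Logistic regression.** Apply Theorem 4.3 with $p=1$, and include $a_i$ among the balanced features. Write
$$\ell(t)=\log(1+e^{-t})=\tfrac12|t|-\tfrac12t+\log(1+e^{-|t|}).$$
The linear term is preserved exactly. The last term is a mixture of indicators $\mathbf 1\{|t|\le u\}$ with total mass $\log2$, so (4.4) controls it. Since $|t|/2+\log2\le\ell(t)+\ell(-t)=2\ell(t)+t$,
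$$|R_w(\theta)-R_\pi(\theta)|\le\varepsilon\big(2R_\pi(\theta)+\langle\theta,\bar a\rangle\big),\qquad\bar a=\sum_i\pi_ia_i.$$
Hence $O(d/\varepsilon^2+D)$ points preserve the robust logistic objective $R_\pi(\theta)+\rho\|\theta\|_2$ with relative error $\varepsilon\max\{2,\|\bar a\|_2/\rho\}$.

## 6. Concluding Remarks

For linear predictors with the losses studied here, unbiasedness and Wasserstein robustness are compatible with the smallest possible order of subsample size. Exact preservation of a $D$-feature alignment criterion adds $O(D)$ points.

The main remaining question is computational. Condition (3.2) has infinitely many constraints, and we know no polynomial-time implementation of Algorithm 1. It would also be useful to obtain the same size with weights fixed by inclusion probabilities, and to treat losses that grow faster than quadratically.

## Appendix A. Technical Proofs

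### A.1 Notations and Lemmas

For a nonempty bounded set $U\subset\mathbb R^m$, let $\omega(U)=\mathbb E\sup_{u\in U}\langle g,u\rangle$, where $g$ is standard Gaussian. We use four standard facts (Vershynin, 2018, Chapters 7 and 8).

**(G1)** Width is additive under Minkowski sums, satisfies $\omega(tU)=|t|\omega(U)$, and is unchanged by taking the closed convex hull. In particular, taking expectations of random elements of $U$ does not increase it.

**(G2)** If each $\Phi_i$ is $L$-Lipschitz, the vectors $(\Phi_i(u_i^1,\dots,u_i^k))_{i\le m}$ with $u^j\in U_j$ form a set of width at most $L\sum_j\omega(U_j)$. This follows from the Sudakov–Fernique inequality.

**(G3)** By Sudakov minoration, $U$ can be covered by at most $\exp(C\omega(U)^2/\delta^2)$ Euclidean balls of radius $\delta$.

**(G4)** The indicator vectors of a set family of VC dimension at most $v$ have width at most $C\sqrt{vm}$. If $1\le v\le m$, there are at most $(em/v)^v$ such vectors.

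In the next three lemmas, $a_1,\dots,a_m\in\mathbb R^d$ are arbitrary. We call a set **small** if its width is at most a universal constant times $\sqrt{dm}$. A slab $\{a:|\langle\theta,a\rangle|\le1\}$ is an intersection of two halfspaces, so slabs have VC dimension $O(d)$. Their indicator vectors, together with zero, form a small set. Functions of vectors act coordinatewise.

**Lemma A.1 (Quadratic forms)** *Put $V_i=a_i^\top Ma_i$. The sets $\{e^{-V}:M\succeq0\}$ and $\{\min(V,5):M\succeq0\}$ are small.*

*Proof.* Let $G\sim\mathcal N(0,M)$, and let $Z$ be an independent standard exponential variable. Then
$$u_i:=\mathbb P\big(|\langle G/\sqrt{2Z},a_i\rangle|\le1\big)=\mathbb Ee^{-\langle G,a_i\rangle^2/2}=(1+V_i)^{-1/2}.$$
Thus $u$ is an average of slab indicators, and these vectors form a small set by (G1). Both $e^{-V_i}=e^{1-u_i^{-2}}$ and $\min(V_i,5)=\min(u_i^{-2}-1,5)$ are Lipschitz functions of $u_i\in(0,1]$. Apply (G2). □

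**Lemma A.2 (Mixtures of powers)** *Fix $0<p\le2$. Let $y$ range over all finite sums $y_i=\sum_j\mu_j|\langle\theta_j,a_i\rangle|^p$ with $\mu_j\ge0$. The vectors $\min(y,1)$ form a small set, with a constant independent of $p$.*

*Proof.* Take independent positive stable variables $T_j$ with $\mathbb Ee^{-sT_j}=e^{-s^{p/2}}$ for $s\ge0$. When $p=2$, take $T_j=1$. The random matrix $M=\sum_j\mu_j^{2/p}T_j\theta_j\theta_j^\top$ satisfies
$$\mathbb Ee^{-a_i^\top Ma_i}=e^{-y_i}.$$
By Lemma A.1 and (G1), the vectors $e^{-y}$ form a small set. Apply (G2) to the $e$-Lipschitz map $z\mapsto\min(-\log z,1)$ on $(0,1]$. □

**Lemma A.3 (Mixtures of truncated quadratics)** *There is a small set $U\subset\mathbb R^m$ with the following property. For every finite sum $y_i=\sum_j\mu_jf_{M_j}(a_i)$ with $\mu_j\ge0$ and $M_j\succeq0$, some $u\in U$ satisfies $u_i=y_i$ at every index with $y_i\le1$.*

*Proof.* Write $s_{ij}=a_i^\top M_ja_i$ and decompose
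$$\min(s,1)=(1-e^{-s})+h(s).$$

*Step 1: the exponential part.* Let $K_j$ be independent Poisson variables with means $\mu_j$. Then $V_i=\sum_jK_js_{ij}$ is the quadratic form of $\sum_jK_jM_j$, and
$$\mathbb Ee^{-V_i}=e^{-y_i^0},\qquad y_i^0:=\sum_j\mu_j(1-e^{-s_{ij}})\le y_i.$$
As in Lemma A.2, the vectors $\min(y^0,1)$ form a small set $U^0$.

*Step 2: isolating one summand.* Let $\psi$ be 1-Lipschitz and vanish outside $[1,4]$, so that $|\psi|\le3/2$. Put $\chi(x)=\min\{1,(1-3x)_+\}$.

Consider any finite list of positive semidefinite matrices. At a given index $i$, let $t_1,t_2,\dots$ be their quadratic forms, and set
$$V=\sum_kt_k,\qquad\Psi=\sum_k\psi(t_k)\chi(V-t_k).$$
Split the list into two parts by independent fair signs $\xi_k$, using the same split for all $i$. Let $V_+$ and $V_-$ be the two partial sums, and put
$$S=\mathbb E_\xi\big|\min(V_+,5)-\min(V_-,5)\big|.$$
We claim that
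$$\Psi=\psi(S)\,\chi\big(\min(V,5)-S\big).\tag{A.1}$$
Both sides vanish if $V=0$ or $V\ge5$. Otherwise $S=\mathbb E|\sum_k\xi_kt_k|$. Let $t_*$ be a largest summand.

- Suppose $t_*\ge V/2$. Its sign determines the sign of the sum whenever the sum is nonzero, so $S=t_*$. Every other summand has $V-t_k\ge t_k$ and contributes zero to $\Psi$. Both sides equal $\psi(t_*)\chi(V-t_*)$.
- Suppose $t_*<V/2$. Every summand has $V-t_k>t_k$, so $\Psi=0$. Also $S^2\le\sum_kt_k^2\le V^2/2$. If $S\ge1$, this gives $V-S\ge\sqrt2-1>1/3$. The right side therefore vanishes too.

This proves (A.1). As the list varies, the vectors $S$ form a small set by Lemma A.1, (G2), and (G1). By (A.1) and (G2), so do the vectors $\Psi$. The vectors $\chi(V)$ also form a small set, since $\chi(V)=\chi(\min(V,5))$.

*Step 3: removing the isolation factor.* Now let the list contain $K_j$ copies of $M_j$, with $K_j$ as in Step 1. The Poisson identity $\mathbb E[K_jf(K_j)]=\mu_j\mathbb Ef(K_j+1)$ gives
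$$\mathbb E\Psi_i=\sum_j\psi(s_{ij})\,\mathbb E[K_j\chi(V_i-s_{ij})]=\Big(\sum_j\mu_j\psi(s_{ij})\Big)\mathbb E\chi(V_i).$$
Moreover,
$$1-\chi(V_i)=\min(3V_i,1)\le3\sum_jK_j\min(s_{ij},1),$$
so $\mathbb E\chi(V_i)\ge1-3y_i$. Consequently,
$$\sum_j\mu_j\psi(s_{ij})=\frac{\mathbb E\Psi_i}{\max\{\mathbb E\chi(V_i),1/2\}}\qquad\text{whenever }y_i\le1/6.\tag{A.2}$$
Let $U_\psi$ consist of all vectors given by the right side of (A.2), evaluated at every index. By (A.1), the numerator lies in $[-3/2,3/2]$, where the ratio is a Lipschitz function of its two arguments. Thus $U_\psi\subset[-3,3]^m$ is small by (G1) and (G2), uniformly in $\psi$.

*Step 4: summing over scales.* We have $h(s)=s-1+e^{-s}$ for $s\le1$ and $h(s)=e^{-s}$ for $s>1$. Hence
$$|h(s)|+s|h'(s)|\le C\min(s^2,s^{-1})\qquad(s>0,\ s\ne1).$$
Let $\tau(s)=(1-|\log_2s-1|)_+$ for $s>0$, and $\tau(s)=0$ otherwise. It is Lipschitz, vanishes outside $[1,4]$, and satisfies $\sum_{l\in\mathbb Z}\tau(2^{-l}s)=1$ for $s>0$.

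Define $\psi_l(s)=h(2^ls)\tau(s)$. This function is $L_l$-Lipschitz with $L_l=C\min(4^l,2^{-l})$, and
$$h(s)=\sum_{l\in\mathbb Z}\psi_l(2^{-l}s).$$
Put $c_l=\min(1,2^l)/6$, so that $c_l\min(2^{-l}s,1)\le\min(s,1)/6$. Apply (A.2) to the function $\psi_l/L_l$, the matrices $2^{-l}M_j$, and the coefficients $c_l\mu_j$. We obtain $u^l\in U_{\psi_l/L_l}$ with
$$\sum_j\mu_j\psi_l(2^{-l}s_{ij})=\frac{L_l}{c_l}u_i^l\qquad\text{whenever }y_i\le1.$$
Since $L_l/c_l\le C2^{-|l|}$, the sum
$$U=U^0+\sum_{l\in\mathbb Z}\frac{L_l}{c_l}U_{\psi_l/L_l}$$
converges uniformly, is small, and has the required property. □

**Lemma A.4 (Partial rounding)** *There are universal constants $c_0,C_0>0$ with the following property. Let $E\subset\mathbb R^m$ be a subspace of dimension at most $c_0m$. Let $\mathcal T$ be a set of pairs $(v,b)\in\mathbb R^m\times[0,\infty)$, and let $U\subset\mathbb R^m$ satisfy $\omega(U)\le\sqrt{Bm}$ with $B>0$. Suppose that whenever $(v,b)$ is a finite nonnegative combination of pairs in $\mathcal T$ with $b\le m$, the vector $v$ agrees with some $u\in U$ on at least $15m/16$ coordinates.*

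*Then some $s\in[-1,1]^m\cap E^\perp$ has at least $m/4$ entries equal to $\pm1$ and satisfies*
$$|\langle s,v\rangle|\le C_0\sqrt{B/m}\;b\qquad\text{for all }(v,b)\in\mathcal T.$$

*Proof.* The points of $[-1,1]^m\cap E^\perp$ with at least $m/4$ entries equal to $\pm1$ form a compact set, and each constraint is closed. We may therefore assume that $\mathcal T$ is finite.

Put $\eta=C_0\sqrt{B/m}$. For each $\sigma\in\{-1,1\}^m$, maximize $\langle\sigma,s\rangle$ over $s\in[-1,1]^m\cap E^\perp$, subject to $|\langle s,v\rangle|\le\eta b$ for all pairs in $\mathcal T$. Zero is feasible. Suppose that for every $\sigma$, a maximizer $s$ has fewer than $m/4$ entries equal to $\pm1$.

Linear programming duality gives nonnegative combinations $(v,b)$ and $(v',b')$, a vector $z\in E$, and a vector $\lambda$ such that
$$\sigma=\lambda+v-v'+z,\qquad\|\lambda\|_1+\eta(b+b')=\langle\sigma,s\rangle\le m.$$
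By complementary slackness, $\lambda_i=0$ unless $|s_i|=1$. Apply the hypothesis to $(\eta v,\eta b)$ and $(\eta v',\eta b')$. It follows that $\sigma$ agrees with $\tilde u+z$ on at least $5m/8$ coordinates, for some $\tilde u\in(U-U)/\eta$.

The set $(U-U)/\eta$ has width at most $2m/C_0$. By (G3), it has a cover by at most $\exp(Cm/C_0^2)$ balls of radius $\sqrt m/4$. Let $u^0$ be the center of a ball containing $\tilde u$. At most $m/16$ coordinates have $|\tilde u_i-u_i^0|\ge1$. Hence $\sigma$ agrees with the sign vector of $u^0+z$ on at least $9m/16$ coordinates, where zero is assigned sign $-1$.

For fixed $u^0$, the sets $\{i:u_i^0+z_i>0\}$, $z\in E$, have VC dimension at most $\dim E$. By (G4), they give at most $\exp(c_0m\log(e/c_0))$ sign vectors. By Hoeffding's inequality, a uniformly random $\sigma$ agrees with a fixed sign vector on at least $9m/16$ coordinates with probability at most $e^{-m/128}$. A union bound gives
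$$1\le\exp\Big(m\big[C/C_0^2+c_0\log(e/c_0)-1/128\big]\Big).$$
This is false when $C_0$ is large enough and $c_0$ is small enough. □

### A.2 Proof of Theorem 4.1

*Reduction to truncated quadratics.* A nonnegative concave $F$ on $[0,\infty)$ is nondecreasing. Fix $M$, and interpolate $F$ linearly between the finitely many points $0,a_1^\top Ma_1,\dots,a_{n_S}^\top Ma_{n_S}$. Continue it as a constant after the largest point. The interpolant is concave, so it equals
$$F(0)+\sum_j\beta_j\min(s/s_j,1),\qquad\beta_j\ge0,\quad s_j>0.$$
Because $w$ and $\pi$ both sum to one, it suffices to prove (4.1) for the functions $f_M$.

*One iteration.* Suppose $w$ has $k>r$ positive entries. Let $I$ be either set in Algorithm 1, with $|I|=m\ge k/8$. At least $k/2$ weights are as large as any given weight in $I$, so $w_i\le2/k\le2/r$ on $I$.

Put $W_j=2^j/N$, and partition $I$ into
$$I^0=\{i\in I:w_i\le2W_0\},\qquad I^j=\{i\in I:W_j<w_i\le2W_j\}\quad(j\ge1).$$
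Since $N\ge n_S\ge r$, at most $J=2\log_2(2N/r)$ classes are nonempty. By (A1), each $i\in I^j$ satisfies
$$w_i\le2W_j,\qquad W_j\le w_i+\pi_i.$$

Let $\mathcal T$ consist of the pairs
$$v=(w_if_M(a_i))_{i\in I},\qquad b=\sum_{i\in I}(w_i+\pi_i)f_M(a_i),\qquad M\succeq0.$$
A nonnegative combination has $v_i=w_iy_i$ and $b=\sum_{i\in I}(w_i+\pi_i)y_i$, where $y$ is a mixture as in Lemma A.3. If $b\le m$, all but at most $m/16$ indices satisfy $(w_i+\pi_i)y_i\le16$. At such an index in $I^j$, we have $W_jy_i/16\le1$.

Apply Lemma A.3 to the points in $I^j$ and the mixture $W_jy/16$. It gives $v_i=(16w_i/W_j)u_i^j$ at all these indices, where $u^j$ belongs to a fixed set of width at most $C\sqrt{d|I^j|}$. The multipliers $16w_i/W_j$ are at most 32. Concatenating the rescaled sets gives a set $U$ with
$$\omega(U)\le C\sum_j\sqrt{d|I^j|}\le C\sqrt{dJm}.$$

Let $E$ be spanned by the $D+1$ coefficient vectors in (3.1). The assumption on $r$ gives $\dim E\le c_0m$. Lemma A.4 now provides the vector required in Step 2 of Algorithm 1, with
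$$\eta=\eta_k:=C\sqrt{dJ/k}.$$

*Accumulating the errors.* Write $w(f)=\sum_iw_if(a_i)$. The sets $I_1$ and $I_2$ are disjoint, so either outcome $w'$ of the iteration satisfies
$$|w'(f_M)-w(f_M)|\le\eta_k\big(w(f_M)+\pi(f_M)\big).$$
Each iteration removes at least $k/64$ points. Along every trajectory, the tolerances therefore sum to at most $\bar\eta=C\sqrt{dJ/r}$. Choose the constant in the theorem so that $3\bar\eta\le\varepsilon\le1$.

By induction, $w(f_M)\le2\pi(f_M)$ throughout, and each iteration adds an error of at most $3\eta_k\pi(f_M)$. The final error is at most $\varepsilon\pi(f_M)$.

The updates preserve nonnegativity. By (3.1), they preserve total mass and feature means. They form a martingale that stops after a bounded number of steps, so $\mathbb Ew=\pi$. □

### A.3 Proof of Theorem 4.2

The case $\rho=0$ follows directly from (4.1), so let $\rho>0$. Let $\kappa$ be the maximum of $\langle\theta,h\rangle$ over permitted displacements with $\|h\|\le1$. For $u,b\ge0$, define
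$$H(u,b)=F\big((\sqrt u+\kappa b^{1/q})^2\big).$$
The inner function is $u+2\kappa u^{1/2}b^{1/q}+\kappa^2b^{2/q}$. It is jointly concave because $q\ge2$. Since $F$ is concave and nondecreasing, $H$ is jointly concave.

Write the center of the ball in (2.2) as $\sum_j\nu_j\delta_{z_j}$ with $\nu_j>0$, and put $t_j=\langle\theta,z_j\rangle$. A random displacement of $z_j$ with expected cost $b_j$ gives expected loss at most $H(t_j^2,b_j)$, by Jensen's inequality. A deterministic displacement of cost at most $b_j$ attains this value. Hence
$$R_w^{\rm DRO}(\theta)=\sup\Big\{\sum_j\nu_jH(t_j^2,b_j):\ b_j\ge0,\ \sum_j\nu_jb_j\le\rho\Big\}.$$
This concave program satisfies Slater's condition. Lagrange duality gives
$$R_w^{\rm DRO}(\theta)=\inf_{\lambda\ge0}\Big\{\lambda\rho+\alpha\sum_iw_iG_\lambda(\langle\theta,a_i\rangle^2)+(1-\alpha)\mathbb E_{\hat P_T}G_\lambda(\langle\theta,a\rangle^2)\Big\},\tag{A.3}$$
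where $G_\lambda(u)=\sup_{b\ge0}\{H(u,b)-\lambda b\}$ and $0\cdot\infty=0$. The same formula holds with $\pi$ in place of $w$.

Partial maximization preserves concavity, so $G_\lambda$ is concave with values in $[0,\infty]$. Apply the two-sided bound (4.1) to $\min(G_\lambda,K)$ and let $K\to\infty$. The source term in (A.3) lies between $1-\varepsilon$ and $1+\varepsilon$ times its value at $\pi$. The other terms are nonnegative and do not depend on $w$. Taking infima proves the theorem. □

### A.4 Proof of Theorem 4.3

Run Algorithm 1 with (3.2) replaced by the constraints from two kinds of pairs, indexed by $\theta$:
$$v_i=w_i|\langle\theta,a_i\rangle|^p,\quad b=\sum_{i\in I}v_i;\qquad\qquad v_i=w_i\mathbf 1\{|\langle\theta,a_i\rangle|\le1\},\quad b=1.$$
Consider a nonnegative combination with $b\le m$. Write its vector as $y+y'$, according to the two kinds.

Since $\sum_iy_i\le m$, we have $y_i=16\min(y_i/16,1)$ on at least $15m/16$ coordinates. The vectors $16\min(y/16,1)$ lie in a small set, by Lemma A.2 applied to the points $w_i^{1/p}a_i$.

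Next, $y_i'=mw_iu_i$, where $u$ is a convex combination of slab indicators and zero. Since $mw_i\le1/2$, these vectors also lie in a small set.

Lemma A.4 therefore applies with $B=Cd$, giving $\eta_k=C\sqrt{d/k}$. One iteration changes each power risk by at most $\eta_k$ times its current value, and each slab probability by at most $2\eta_k$. Summing as in Appendix A.2 proves (4.3) and (4.4). The same martingale argument gives (2.1).

For the embedding, approximate a basis of $X$ in $L_p$ by simple functions on a common finite partition. The $p$-th powers of the norms of linear combinations converge uniformly over the Euclidean unit sphere of coefficients, and their limit is bounded away from zero there. Thus $X$ maps into some finite $\ell_p^n$ with relative error at most $\delta/3$ in the $p$-th power. Apply (4.3) to the rows of this map, with uniform $\pi$, $D=0$, and accuracy $\delta/3$. Multiplying each retained row by $(nw_i)^{1/p}$ gives $T$. □

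### A.5 Proof of Theorem 4.4

We combine graph cuts, as in the lower bound of Andoni et al. (2014), with copies at several scales, as in the sensitivity examples of Musco et al. (2022).

Put $k=\lfloor1/(100\varepsilon^2)\rfloor$, so that $k\ge1/(200\varepsilon^2)$ and $2k\le d$. Form $B=\lfloor d/(2k)\rfloor\ge d/(4k)$ disjoint blocks of $2k$ coordinates. Regard each block as a complete bipartite graph with $k$ vertices on each side.

For part (ii), set
$$Q=\lceil4A\rceil+1,\qquad J=1+\Big\lfloor\frac{\log(n_S\varepsilon^2/d)}{3\log Q}\Big\rfloor.$$
For part (i), set $Q=2$ and $J=1$. For each edge $uv$ and each level $j=0,\dots,J-1$, include $Q^{3j}$ copies of the vector $Q^{-2j}(e_u-e_v)$. This uses at most $dkQ^{3(J-1)}\le n_S$ observations. Let the remaining observations be zero.

Put $\gamma_h=Q^{3h}\ell(Q^{-2h})$, so that $\gamma_0=1$. In part (ii), $\gamma_h\le AQ^{-|h|}$. In both parts, every level $l$ therefore satisfies
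$$\sum_{0\le j<J,\ j\ne l}\gamma_{j-l}\le\tfrac12.\tag{A.4}$$

Fix an accurate $w$ and one block. Let $1+E^j_{uv}$ be the total $w$-weight of the level-$j$ copies of $uv$, divided by their total $\pi$-weight. For signs $x$ on the block, take $\theta=Q^{2l}x/2$, with zeros elsewhere. Accuracy gives
$$\Big|\sum_j\gamma_{j-l}\sum_{uv}E^j_{uv}\frac{1-x_ux_v}{2}\Big|\le\frac{3\varepsilon}2\sum_{uv}\frac{1-x_ux_v}{2}.$$
Apply this inequality also after reversing the signs on one side of the block, and take the difference of the two error sums. With $X_j=\sum_{uv}E^j_{uv}x_ux_v$, we obtain
$$\Big|\sum_j\gamma_{j-l}X_j\Big|\le\tfrac32\varepsilon k^2.$$
Choose $l$ to maximize $|X_l|$. By (A.4),
$$|X_j|\le3\varepsilon k^2\qquad\text{for every }j\text{ and }x.\tag{A.5}$$

Suppose that at some level $j$, at least $k^2/2$ edges have no retained copy. These edges have $E^j_{uv}=-1$. Let $z_u\le k$ count those at the left vertex $u$. Choose the right signs at random and then the left signs optimally. Khintchine's inequality $\mathbb E|\sum_vc_vx_v|\ge\|c\|_2/\sqrt2$ gives
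$$\max_xX_j\ge\sum_u\sqrt{z_u/2}\ge\frac{\sum_uz_u}{\sqrt{2k}}\ge\frac{k^{3/2}}{\sqrt8}.$$
Together with (A.5), this forces $k\ge1/(72\varepsilon^2)$, a contradiction.

Every block therefore retains at least $k^2/2$ observations at every level, and
$$|\operatorname{supp}w|\ge\frac{JBk^2}{2}\ge\frac{Jd}{1600\varepsilon^2}.$$
This proves both parts. □
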